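\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\etaln}{\eta_{\mathrm{ln}}}
\newcommand{\QEDB}{\hfill$\square$}

\begin{document}
\title{Strong Degradedness Under Two-Way Cooperation: Capacity Results for
Broadcast Channels with a Very Noisy Binary User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete memoryless broadcast channels whose two decoders confer in
both directions, in any number of rounds. The outputs are independent given the
input. The weaker user has a binary output that is sufficiently close to a fair
coin for every input; the required closeness is not evaluated numerically. When
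the stronger channel is of erasure type, we show that superposition coding, with
decode and forward (D\&F) toward the weaker user and compress and forward (C\&F)
back, is optimal whenever the rate of the weaker user is at least a threshold
proportional to the capacity of its incoming link. With a single link, from the
weaker user to the stronger, this gives the entire capacity region for every
link capacity. When the stronger channel is a binary-input symmetric channel and
the weaker is a binary symmetric channel, the same results hold for rates of the
stronger user above a positive constant fixed in advance.
\end{abstract}

\begin{IEEEkeywords}
Compress and forward, conference links, cooperative broadcast channels,
interactive communication, strongly less noisy channels.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
The order between the receivers of a broadcast channel (BC) suggests how they
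should cooperate. The stronger user can decode the message of the weaker one and
pass on a part of it. The weaker user can decode nothing new to the stronger
one, and can only describe its noisy output. These are the decode and forward
(D\&F) and compress and forward (C\&F) strategies of~\cite{CEG}. It is natural
to ask whether, for users that are far enough apart, these two strategies are
all that is needed.

For physically degraded channels the answer is known. The output of the weaker
user is of no use to the stronger one, and D\&F achieves
capacity~\cite{DS,LV}. Physical degradedness fails, however, in the common
situation where the receivers suffer independent noises. Steinberg~\cite{St}
replaced it by a quantitative condition, \emph{strongly less noisy}, and proved
that with a link from the stronger user to the weaker, D\&F is optimal on a part
of the capacity region. This part was enlarged in~\cite{LSW}. The opposite
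direction is identified in~\cite{St} as one that calls for C\&F, and is not
treated there.

That direction is of a different nature. In the range solved in~\cite{St}, every
conference bit is worth one message bit, so the converse can charge the link at
its full capacity. A description of a noisy output is worth much less than its
rate, and a converse must determine how much less. In particular, it must rule
out any gain from designing the quantizer jointly with the channel code. Known
capacity results avoid this difficulty through special structure. In the
semi-deterministic models of~\cite{Kim,GPK,FY}, the helper's output is a
function of the input and the other output. In the relay channels
of~\cite{ARY,TU}, it is independent of the input. For independent noises there
are upper bounds below the cut-set bound~\cite{WOX,EGN}, and there are general
bounds for two-way conferences~\cite{DS,FY}, but in general they leave a gap.

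In this work we close the gap for two classes of channels with independent
noises and a very noisy binary user. We allow links in both directions and any
number of rounds. For a stronger channel of erasure type, we show that one D\&F
message followed by one C\&F message is optimal above the rate threshold
of~\cite{St}. If the only link is from the weaker user to the stronger, the
threshold is zero and we obtain the entire capacity region. This class contains
the erasure/binary symmetric pair that serves as the main example in~\cite{St},
when the crossover probability is close enough to $1/2$. For a symmetric stronger
channel and a binary symmetric weaker one, we obtain the same results apart from
a strip of small rates to the stronger user. We are not aware of a published
converse that matches C\&F, at all link capacities, on a cooperative BC with
independent noises at two informative receivers.

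The closest earlier converse is that of El Gamal, Gohari and Nair~\cite{EGN} for
the relay channel. Their bound has the form of the C\&F rate, except that the
description may depend on the channel input as well as on the helper's output.
We start from the same kind of auxiliary variable, and use auxiliary receivers
in the sense of~\cite{GN}. The new step is to show that the extra dependence
brings no gain. We derive a family of bounds, each with an error term and a
nonnegative slack, and prove that the slack of the whole family pays for all the
errors.

Section~\ref{sec:pre} defines the channel classes. The main result is stated and
discussed in Section~\ref{sec:BC}, and is specialized to relay channels in
Section~\ref{sec:PRC}. Section~\ref{sec:proofs} contains its proof. The relay
formula is derived in the Appendix.

\section{Strongly degraded pairs}\label{sec:pre}
All alphabets are finite, and logarithms are natural. The channel is
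\begin{equation}\label{eq:channel}
P_{Y_1,Y_2|X}(y_1,y_2|x)=W(y_1|x)\,\frac{1+\theta g(x)y_2}{2},
\qquad y_2\in\{-1,1\},
\end{equation}
where $0<\theta<1$ and $g:\mathcal X\to[-1,1]$ is not constant. For
$\mathcal X=\{-1,1\}$ and $g(x)=x$, user 2 has a binary symmetric channel
BSC($p$), with $\theta=1-2p$.

\begin{definition}
\begin{enumerate}
\item $W$ is of \emph{erasure type} if every two inputs can produce a common
output, and every input $x$ can produce an output $y_x$ that no other input can.
\item $W$ is \emph{symmetric} if it is equivalent to a BSC whose crossover
probability is random, independent of the input and known to the receiver, and
its capacity satisfies $0<C_1<\log 2$.
\end{enumerate}
\end{definition}
The first class contains the erasure channels on any input alphabet, with
erasure probability in $(0,1)$. The second consists of the usual binary-input
output-symmetric channels that are neither useless nor perfect.

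Following~\cite{St}, let $\etaln$ be the least $\eta$ such that
$I(U;Y_2)\le\eta I(U;Y_1)$ for all $P_{UX}$. In both classes the rows of $W$ are
linearly independent. Hence there is a function $\tilde g$, bounded by a constant
$K_W$ that depends only on $W$, such that
\begin{equation}\label{eq:gt}
\E[\tilde g(Y_1)|X=x]=g(x).
\end{equation}
For $K_W\theta<1$, a sign $S$ drawn from $Y_1$ with
$\E[S|Y_1]=\theta\tilde g(Y_1)$ has the same law as $Y_2$ given $X$. The pair is
therefore stochastically degraded, and $0<\etaln\le K_W^2\theta^2$
by~\cite[Lemma 2]{St}. When user 2 has a BSC, the same lemma gives
$\etaln\ge\theta^2$. In that case, asking for small $\theta$ is the same as
asking for small $\etaln$.

\section{Cooperative BC}\label{sec:BC}
\begin{definition}
A code of length $n$ maps independent uniform messages $M_1,M_2$, of rates
$R_1,R_2$, to an input $X^n$. After the transmission, the users exchange a finite
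sequence of conference messages, whose number may grow with $n$. Each is a
function of the sender's output and of the previous conference messages. The
product of the alphabet sizes of the messages sent by user 1 (resp.\ user 2) is
at most $e^{nC_{12}}$ (resp.\ $e^{nC_{21}}$). User $k$ decodes $M_k$ from $Y_k^n$
and the transcript $J$ of the conference. The capacity region
$\mathcal C(C_{12},C_{21})$ is the closure of the set of rate pairs attainable
with vanishing average error probability.
\end{definition}

Let $\mathcal R(C_{12},C_{21})$ be the set of nonnegative pairs satisfying
\begin{subequations}\label{eq:region}
\begin{align}
R_1&\le I(X;Y_1,\hat Y_2|U),\label{eq:regR1}\\
R_2&\le I(U;Y_2)+C_{12},\label{eq:regR2}\\
C_{21}&\ge I(Y_2;\hat Y_2|U,Y_1)\label{eq:regC}
\end{align}
\end{subequations}
for some $P_{UX}P_{Y_1,Y_2|X}P_{\hat Y_2|U,Y_2}$. By the support
lemma~\cite{EK}, one may take $|\mathcal U|\le|\mathcal X|+2$ and
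$|\hat{\mathcal Y}_2|\le3$.

\begin{theorem}\label{theo:main}
Consider the channel~\eqref{eq:channel}, and nonnegative rate pairs with
\begin{equation}\label{eq:thr}
R_2\ge\frac{C_{12}}{1-\etaln}.
\end{equation}
\begin{enumerate}
\item Let $W$ be of erasure type. There is $\theta_0(W)>0$ such that for every
$g$, every $\theta\le\theta_0$ and all $C_{12},C_{21}\ge0$, the regions
$\mathcal C(C_{12},C_{21})$ and $\mathcal R(C_{12},C_{21})$ coincide on the
range~\eqref{eq:thr}. In particular,
\[
\mathcal C(0,C_{21})=\mathcal R(0,C_{21})\qquad\text{for every }C_{21}\ge0.
\]
\item Let $W$ be symmetric, let user 2 have a BSC, and let $r>0$. There is
$\theta_0(W,r)>0$ such that for every $\theta\le\theta_0$ and all
$C_{12},C_{21}\ge0$, the two regions coincide on the pairs that
satisfy~\eqref{eq:thr} and $R_1\ge r$.
\end{enumerate}
In both cases it suffices to use one conference message from user 1, followed by
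one from user 2.
\end{theorem}
Theorem~\ref{theo:main} is proved in Section~\ref{sec:proofs}. A few comments are
in order.
\begin{enumerate}
\item The constant $\theta_0$ does not depend on the link capacities. At
$C_{21}=0$ we recover the characterization of~\cite[Theorem 1]{St} for these
channels and rates.
\item In the stated range, user 1 gains nothing by using its link to guide the
quantizer of user 2, for instance by reporting which symbols were erased.
\item The value of $\theta_0$ given by the proof is very small, and we do not
evaluate it. We make no claim for a nonbinary $Y_2$, for dependent noises, or for
rates outside the stated ranges.
\end{enumerate}

\begin{example}[BEC-BSC broadcast channel]\label{ex:bec}
Let user 1 have a binary erasure channel BEC($\epsilon$), $0<\epsilon<1$, and let
user 2 have a BSC($p$). Write $\bar\epsilon=1-\epsilon$. Then
$\etaln=(1-2p)^2/\bar\epsilon$ for $p$ near $1/2$~\cite{St},
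and~\eqref{eq:region} reads
\begin{align*}
R_1&\le\bar\epsilon H(X|U)+\epsilon I(X;\hat Y_2|U),\qquad
R_2\le I(U;Y_2)+C_{12},\\
C_{21}&\ge\epsilon I(Y_2;\hat Y_2|U)+\bar\epsilon I(Y_2;\hat Y_2|U,X).
\end{align*}
For every $\epsilon$ and all $p<1/2$ close enough to $1/2$, this region is tight
on the range~\eqref{eq:thr}. It is the whole capacity region when $C_{12}=0$.
\end{example}

\section{Primitive relay channels}\label{sec:PRC}
Setting $R_2=C_{12}=0$ turns user 2 into a relay. For symmetric channels the
optimization in~\eqref{eq:region} can then be solved.

\begin{corollary}\label{cor:relay}
Let $W$ be symmetric, and let the relay have a BSC with $\theta\le\theta_0(W)$.
For every $C_{21}$, the capacity of the primitive relay channel is
$I(X;Y_1,\hat Y_2)$, where $X$ is uniform, $P_{\hat Y_2|Y_2}$ is a BSC($\alpha$),
and $\alpha$ is the least number in $[0,1/2]$ with
$I(Y_2;\hat Y_2|Y_1)\le C_{21}$.
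\end{corollary}
The derivation is given in the Appendix. For the channel of
Example~\ref{ex:bec} and $C_{21}\le H(Y_2|Y_1)$, the capacity is
\[
\log2-\epsilon H_b(\alpha*p),\qquad\text{where}\quad
C_{21}=\epsilon\log2+\bar\epsilon H_b(\alpha*p)-H_b(\alpha).
\]
Here $H_b$ is the binary entropy and $\alpha*p=\alpha(1-p)+p(1-\alpha)$. The
slope at $C_{21}=0$ is $\epsilon\theta^2/(1-\bar\epsilon\theta^2)$, whereas the
cut-set bound has slope one.

\section{Proofs}\label{sec:proofs}
We write $Y=Y_1$, $Z=Y_2$, $\hat Z=\hat Y_2$ and $A=(X,Y)$.

\subsection{Direct Part}
Let $(R_1,R_2)$ satisfy~\eqref{eq:region} and~\eqref{eq:thr}. As in~\cite{St},
\[
\etaln R_2\le R_2-C_{12}\le I(U;Z)\le\etaln I(U;Y),
\]
so $R_2\le I(U;Y)$. The scheme combines standard steps~\cite{CEG,EK}. As usual,
we back off slightly from the rate bounds and then take the closure.

\noindent\underline{Code construction}:
Draw $e^{nR_2}$ cloud centers according to $P_U$, and divide them into
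$e^{nC_{12}}$ bins. For each center draw $e^{nR_1}$ input words according to
$P_{X|U}$. For each center also draw a quantization codebook according to
$P_{\hat Z|U}$, of rate slightly above $I(Z;\hat Z|U)$, and divide it into
$e^{nC_{21}}$ bins.

\noindent\underline{Conference and decoding}:
User 1 decodes the center, which is possible since $R_2\le I(U;Y)$, and sends its
bin index. By~\eqref{eq:regR2}, user 2 then decodes the center. It quantizes
$Z^n$ with the codebook of that center, and sends the bin index of the result.
By~\eqref{eq:regC}, user 1 recovers $\hat Z^n$, using the center and $Y^n$ as
side information. By~\eqref{eq:regR1}, it then decodes $M_1$. \QEDB

\subsection{Converse Part: The Single-Letter Problem}\label{sub:single}
The constants implicit in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on
$W$, and in Part 2 also on $r$. We take $\theta$ below a threshold with the same
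dependence. Define
\begin{equation}\label{eq:F}
F(\lambda,\mu)=\max\big\{\lambda I(U;Z)+I(X;Y,\hat Z|U)
-\mu I(Z;\hat Z|U,Y)\big\},
\end{equation}
where the maximum is over the laws in~\eqref{eq:region}. Until the last step of
the proof, $0<\mu\le\theta$.

Fix an input law $P$, and use the same letter for the induced law of $(A,Z)$.
Functions of $a=(x,y)$ are considered on the support of $P$. Let
$\bar g=\E g(X)$, $\sigma^2=\Var g(X)$, $\bar z=\theta\bar g$ and
$\hat g(y)=\E[g(X)|Y=y]$. For $m\in[-1,1]$ put
\[
\pi^m(a,z)=\tfrac12(1+mz)P(a|z).
\]
This is the posterior of $(A,Z)$ given a description $\hat Z$ of $Z$ with
$\E[Z|\hat Z]=m$. A direct calculation gives
\begin{equation}\label{eq:ratio}
\frac{\pi^m(a)}{P(a)}=1+b\,(g(x)-\bar g),\qquad
\frac{\pi^m(y)}{P(y)}=1+b\,(\hat g(y)-\bar g),\qquad
b=\theta\,\frac{m-\bar z}{1-\bar z^2}.
\end{equation}
Let $G_A(m)=D(\pi^m_A\|P_A)$, define $G_Y$ and $G_Z$ in the same way, and put
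\[
\psi=G_A-(1-\mu)G_Y-\mu G_Z .
\]
For any test channel $P_{\hat Z|Z}$ we have
$I(X;\hat Z|Y)-\mu I(Z;\hat Z|Y)=\E\psi(\E[Z|\hat Z])$. As in~\cite{WW}, the
maximum $L^*$ over test channels is the value at $\bar z$ of the upper concave
envelope of $\psi$. Note that $0\le L^*\le I(X;Z)\le\theta^2$. Fix an affine
function $L\ge\psi$ with $L(\bar z)=L^*$.

\begin{lemma}\label{lem:quartic}
We have $(G_A-G_Y)''\gtrsim\theta^2\sigma^2$. Moreover, there are
$m_1,m_2\in[-1,1]$ such that, with $\omega(m)=(m-m_1)(m-m_2)$,
\[
L(m)-\psi(m)\gtrsim\theta^2\sigma^2\omega(m)^2\qquad\text{on }[-1,1].
\]
\end{lemma}
\noindent{\bf Proof:}
By~\eqref{eq:ratio}, $G_A''=(1+O(\theta))\theta^2\sigma^2$ and
$G_Y''=(1+O(\theta))\theta^2\Var\hat g(Y)$, and both fourth derivatives are
$O(\theta^4\sigma^2)$. In both classes any two rows of $W$ overlap. Hence
\[
\sigma^2-\Var\hat g(Y)=\frac12\sum_{x,x'}P(x)P(x')(g(x)-g(x'))^2
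\sum_y\frac{W(y|x)W(y|x')}{P(y)}\gtrsim\sigma^2 ,
\]
which proves the first claim.

The line $L$ touches $\psi$ at some point $m_1$. This point is interior, since
$\psi'(\pm1)=\mp\infty$. For a function $f$ let
\[
f^\circ(m)=\frac{f(m)-f(m_1)-f'(m_1)(m-m_1)}{(m-m_1)^2}
=\int_0^1(1-s)f''(m_1+s(m-m_1))\,ds .
\]
Put $G=G_A-(1-\mu)G_Y$. Then $L-\psi=(m-m_1)^2R$, where
$R=\mu G_Z^\circ-G^\circ\ge0$. By the first paragraph,
$G^\circ\gtrsim\theta^2\sigma^2$ and $(G^\circ)''=O(\theta^4\sigma^2)$. From
$G_Z''=1/(1-m^2)=\sum_\pm\int_0^\infty s(1\pm m+s)^{-3}ds$ we obtain
\[
G_Z^\circ(m)=\frac12\sum_\pm\int_0^\infty K_\pm\,ds,\qquad
K_\pm=\frac{s}{(1\pm m_1+s)^2(1\pm m+s)} .
\]
Here $\int_1^\infty K_\pm ds\le1$ and $\int_0^1K_\pm ds\ge1/54$. Also
$\partial_m^2K_\pm\ge0$ for all $s$, and $\partial_m^2K_\pm\ge\frac29K_\pm$ for
$s\le1$. Therefore $(G_Z^\circ)''\ge\frac2{495}G_Z^\circ$. Since
$\mu G_Z^\circ\ge G^\circ$,
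\[
R''\ge\tfrac2{495}G^\circ-O(\theta^4\sigma^2)\gtrsim\theta^2\sigma^2 .
\]
Take $m_2$ to be a minimizer of the nonnegative function $R$ on $[-1,1]$. \QEDB

When an auxiliary variable $U$ is present, all these objects are taken for
$P=P_{X|U}$, and are thus functions of $U$. By~\eqref{eq:F},
\begin{equation}\label{eq:dU}
d_U:=F(\lambda,\mu)-\lambda I(U;Z)-I(X;Y|U)-\E L^*\ge0 .
\end{equation}

\noindent\underline{The range of $\lambda$}:
In Part 1 let $\Lambda=[0,\infty)$. In Part 2 let $\varrho$ be the random
correlation of the BSC that represents $W$, and put
\[
\phi(v)=\log2-H_b\Big(\frac{1+v}2\Big)=\sum_{j\ge1}\frac{v^{2j}}{2j(2j-1)},
\qquad\chi(s)=\E\phi(\varrho\sqrt s).
\]
An input with mean $\bar g$ has $I(X;Y)=C_1-\chi(\bar g^2)$. Moreover
$\chi(1)=C_1$ and $\chi''\gtrsim1$. Fix $0<s_0<s_1<s_2<1$ with
$C_1-\chi(s_0)\le r/2$. Let $\lambda_1=2\chi'(s_1)/\theta^2$, which exceeds 2,
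and let $\Lambda=[0,\lambda_1]$.

We have $I(U;Z)\le\E\phi(\theta\bar g)$, with equality when $X$ is uniform. By
symmetry,
\begin{equation}\label{eq:sym}
F(\lambda,\mu)=\max_{\bar g}f(\bar g),\qquad
f(\bar g)=\lambda\phi(\theta\bar g)+C_1-\chi(\bar g^2)+L^*,
\end{equation}
and $d_U\ge\E[F-f(\bar g)]$. For $\lambda\in\Lambda$ and $s=\bar g^2$,
\[
f=C_1+\tfrac12\lambda\theta^2s-\chi(s)+O(\theta^2).
\]
The main term is strongly concave in $s$. Its derivative at $s_1$ is nonpositive,
and is zero when $\lambda=\lambda_1$. This has two consequences. First,
$F-f\gtrsim1$ for $s>s_2$, so
\begin{equation}\label{eq:bad}
\Pr\{\bar g^2>s_2\}\lesssim d_U .
\end{equation}
Second, for $\lambda=\lambda_1$ the maximizer in~\eqref{eq:sym} has $s\ge s_0$.
Thus $F(\lambda_1,\mu)$ is attained by a law with
\begin{equation}\label{eq:small}
I(X;Y,\hat Z|U)\le r/2+\theta^2\le r .
\end{equation}
Unless stated otherwise, $\lambda\in\Lambda$ from now on.

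\subsection{Converse Part: Views}
Fix $P_{UX}$. A \emph{view} is a finite random variable $V$, jointly distributed
with $(U,A,Z)$, that determines $U$. No Markov condition is imposed. Let
$\pi=P_{A,Z|V}$ and $m=\E[Z|V]$. If $V$ is a C\&F description, then
$\pi=\pi^m$. We measure the departure from this case as follows.

Let $\hel^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and recall that $\hel$ is a metric
with $\frac14\|P-Q\|_1^2\le\hel^2(P,Q)\le D(P\|Q)$. For the output $T$ of any
channel from $(A,Z)$, put $D_T(V)=\E D(\pi_T\|\pi^m_T)$. Define
\begin{align*}
u(V)&=\E\,\hel^2(\pi_A,\pi_A^m),&
w(V)&=\E\,\hel^2(\pi,\pi^m),&
\Sigma(V)&=D_{AZ}(V)-D_A(V),\\
d(V)&=\E[L(m)-\psi(m)],&
e(V)&=I(V;Y|X),&
q(V)&=\theta^2\,\E\big[\sigma^2\,\E[Z|A,V]^2\big].
\end{align*}
All of these are nonnegative. The triangle inequality through the law
$\pi_A\pi^m_{Z|A}$ gives
\begin{equation}\label{eq:uw}
u\le w\le2u+2\Sigma .
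\end{equation}
Let $\Psi_A(a,m)$ and $\Psi_Y(a,m)$ be the logarithms of the two ratios
in~\eqref{eq:ratio}, and let $\Psi=\Psi_A-(1-\mu)\Psi_Y$. With
$\langle\nu,f\rangle=\sum_a\nu(a)f(a)$, put
\[
\Gamma(V)=\E\langle\pi_A-\pi_A^m,\Psi(\cdot,m)\rangle,
\]
and define $\Gamma_A,\Gamma_Y$ likewise from $\Psi_A,\Psi_Y$. Inserting $\pi^m$
in the logarithms, and using the chain rule for the last line, we obtain
\begin{subequations}\label{eq:id}
\begin{align}
I(V;A|U)&=\E G_A(m)+\Gamma_A+D_A,\\
I(V;Y|U)&=\E G_Y(m)+\Gamma_Y+D_Y,\\
I(V;Z|A)&=\E[G_Z(m)-G_A(m)]-\Gamma_A+\Sigma.\label{eq:idc}
\end{align}
\end{subequations}
The term $\Gamma$ is of first order in $\pi-\pi^m$, while the divergences are of
second order. Controlling $\Gamma$ is the main task of the converse.

Let $\varphi(a)=|g(x)-\bar g|+|\hat g(y)-\bar g|$. Then $\varphi\le4$,
$\langle P_A,\varphi^2\rangle\le4\sigma^2$, and
\begin{equation}\label{eq:Psi}
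|\Psi|+|\partial_m\Psi|\lesssim\theta\varphi,\qquad
|\partial_m^2\Psi|\lesssim\theta^2\varphi .
\end{equation}
The same bounds hold for $\Psi_A$. If $\nu,\nu'$ are laws with $\nu'\le2P_A$,
then
\begin{equation}\label{eq:weighted}
\langle|\nu-\nu'|,\varphi\rangle\lesssim\sigma\hel(\nu,\nu')+\hel^2(\nu,\nu').
\end{equation}
This follows from
$|\nu-\nu'|\le2\sqrt{\nu'}\,|\sqrt\nu-\sqrt{\nu'}|+(\sqrt\nu-\sqrt{\nu'})^2$ and
the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:u}
Every view satisfies $u\lesssim D_Y+e+d_U$.
\end{lemma}
\noindent{\bf Proof:}
Let $\tilde\pi(x,y)=\pi(x)W(y|x)$, so that $\E\hel^2(\pi_A,\tilde\pi)\le e$. Since
$\pi^m(x,y)=\pi^m(x)W(y|x)$,
\[
\hel(\pi_A,\pi_A^m)\le\hel(\pi_A,\tilde\pi)+\hel(\pi_X,\pi_X^m),\qquad
\hel(\tilde\pi_Y,\pi_Y^m)\le\hel(\pi_A,\tilde\pi)+\hel(\pi_Y,\pi_Y^m).
\]
It therefore suffices to show that
$\hel(\pi_X,\pi^m_X)\lesssim\hel(\tilde\pi_Y,\pi^m_Y)$, outside an event of
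probability $O(d_U)$. For erasure type channels this always holds: keep only the
terms of the outputs $y_x$. In Part 2 we may assume $\bar g^2\le s_2$,
by~\eqref{eq:bad}. Then $\pi_X^m\gtrsim1$, and the linear independence of the
rows of $W$ gives
$\hel(\pi_X,\pi_X^m)\lesssim\|\pi_X-\pi_X^m\|_1
\lesssim\|\tilde\pi_Y-\pi_Y^m\|_1\le2\hel(\tilde\pi_Y,\pi_Y^m)$. \QEDB

Write $V\preceq V'$ if $V$ can be generated from $V'$ by a channel that
preserves $U$. In that case we may adjoin $V$ to $V'$ without changing any
posterior, and we always do so. Primes refer to $V'$.

\begin{lemma}\label{lem:two}
Let $V\preceq V'$ and $\Delta=q(V')-q(V)$. Then $u\le u'$, $w\le w'$,
$\Delta\ge0$, and
\begin{subequations}
\begin{align}
|\Gamma'-\Gamma|&\lesssim\sqrt{u'\Delta}+\theta w',\label{eq:twoa}\\
\Delta&\le2\theta^2I(V';Z|A,V),\label{eq:twob}\\
\Delta&\lesssim d+\mu I(V';Z|A,V)+\theta\Sigma+\theta w'.\label{eq:twoc}
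\end{align}
\end{subequations}
\end{lemma}
\noindent{\bf Proof:}
As $\pi^m$ is affine in $m$, the pair $(\pi,\pi^m)$ is the conditional mean of
$(\pi',\pi^{m'})$ given $V$. Joint convexity of $\hel^2$ gives $u\le u'$ and
$w\le w'$. With $\zeta=\E[Z|A,V]$ we have
$\Delta=\theta^2\E[\sigma^2(\zeta'-\zeta)^2]\ge0$, and~\eqref{eq:twob} is
Pinsker's inequality.

Let $\delta=\theta^2\E[\sigma^2(m'-m)^2]$. The mean of $Z$ given $A$ under
$\pi^m$ is $\zeta^m=(m+c)/(1+cm)$, where $c=O(\theta)$ depends only on $(A,U)$.
Its derivative in $m$ lies in $[1/2,2]$. Also
$\E(\zeta-\zeta^m)^2\le4\E\hel^2(\pi,\pi_A\pi^m_{Z|A})\le16w$, and similarly for
$V'$. Hence
\begin{equation}\label{eq:delta}
\delta\lesssim\Delta+\theta^2w',\qquad\Delta\lesssim\delta+\theta^2w'.
\end{equation}
Conditioning on $V$ shows that
$\Gamma'-\Gamma=\E\langle\pi_A'-\pi_A^{m'},\Psi(\cdot,m')-\Psi(\cdot,m)\rangle$,
and similarly for $\Gamma_A$. By~\eqref{eq:Psi} and~\eqref{eq:weighted},
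\begin{equation}\label{eq:dG}
|\Gamma'-\Gamma|+|\Gamma_A'-\Gamma_A|\lesssim\sqrt{u'\delta}+\theta u'.
\end{equation}
Together with~\eqref{eq:delta}, this proves~\eqref{eq:twoa}.

Finally, $(1-\mu)(G_A-G_Y)=\psi+\mu(G_Z-G_A)$. Take the expected increment of
both sides from $m$ to $m'$. On the left it is $\gtrsim\delta$, by
Lemma~\ref{lem:quartic}. The increment of $\psi$ is $d-d'\le d$.
Using~\eqref{eq:idc} for the last term,
\[
\delta\lesssim d+\mu\big[I(V';Z|A,V)+\Sigma+|\Gamma_A'-\Gamma_A|\big].
\]
Insert~\eqref{eq:dG}, use $\mu\sqrt{u'\delta}\le\theta(u'+\delta)$, and absorb
$\theta\delta$ into the left side. Now~\eqref{eq:delta}
gives~\eqref{eq:twoc}. \QEDB

Call $V$ \emph{split} if its posterior has the form
\begin{equation}\label{eq:split}
\pi(a,z)=\rho(a)\,(1+\theta g(x)z)\,\beta(z),
\end{equation}
where $\rho$ is a law, $\beta\ge0$, and both depend on $V$. For such views the
leading part of $\Gamma$ cancels.

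\begin{lemma}\label{lem:split}
If $V$ is split, then $\E\hel^2(\rho,P_A)\lesssim w$. If moreover $V\preceq V'$,
then
\[
|\Gamma(V)|\lesssim\theta\,[\,w'+d'+q(V')-q(V)\,].
\]
\end{lemma}
\noindent{\bf Proof:}
The laws $\rho$ and $P_A$ are obtained from $\pi_{A|z}$ and $P_{A|z}$ by dividing
by $1+\theta gz$ and normalizing. On square roots this is a Lipschitz map of the
unit sphere. Since $\hel^2(\pi,\pi^m)=\sum_z\pi(z)\hel^2(\pi_{A|z},P_{A|z})$, the
first claim follows. Thus $\nu=\rho-P_A$ satisfies $\E\|\nu\|_1^2\lesssim w$.

Averaging~\eqref{eq:split} given $U$ yields $\E[\rho(a)\beta(z)|U]=P(a)/2$.
Summing over $a$ yields $\E[\beta(z)|U]=1/2$. Therefore
\begin{equation}\label{eq:orth}
\E[\beta(z)\nu\,|\,U]=0,\qquad z=\pm1 .
\end{equation}
The $Z$-marginal of~\eqref{eq:split} shows that
\[
\beta(z)=\frac{1+mz}{2(1+\theta z\langle\rho,g\rangle)}
=\beta^m(z)+O(\theta\|\nu\|_1),\qquad
\beta^m(z):=\frac{1+mz}{2(1+\bar zz)} .
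\]
Let $\Psi_z=\Psi-\langle P_{A|z},\Psi\rangle$. The function
$(1+\theta gz)\Psi_z$ has mean zero under $P_A$, so
\[
\Gamma=\E\sum_z\beta(z)\langle\nu,(1+\theta gz)\Psi_z\rangle .
\]
Replace $\beta$ by $\beta^m$, and drop terms that do not depend on $a$. We obtain
$\Gamma=\E\langle\nu,\Phi(\cdot,m)\rangle+O(\theta^2w)$, where
\[
\Phi=\Psi+(g-\bar g)\sum_z\theta z\,\beta^m(z)\Psi_z .
\]
By~\eqref{eq:Psi}, $|\Phi|+|\partial_m\Phi|\lesssim\theta$ and
$|\partial_m^2\Phi|\lesssim\theta^2\varphi$.

Let $\ell(a,\cdot)$ be the affine interpolant of $\Phi(a,\cdot)$ at the points
$m_1,m_2$ of Lemma~\ref{lem:quartic}, or the tangent if they coincide. Then
$|\ell|\lesssim\theta$ and $|\Phi-\ell|\lesssim\theta^2\varphi|\omega(m)|$. We can
write $\ell(a,m)=\sum_z\beta^m(z)(1+\bar zz)\ell(a,z)$, where $\ell(a,z)$ depends
on $V$ only through $U$. Changing $\beta^m$ back to $\beta$ and
using~\eqref{eq:orth}, we get $\E\langle\nu,\ell\rangle=O(\theta^2w)$. We bound
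the contribution of $\Phi-\ell$ by~\eqref{eq:weighted}. Altogether,
\[
|\Gamma|\lesssim\theta\sqrt{w\Omega}+\theta^2w,\qquad
\Omega=\theta^2\E[\sigma^2\omega(m)^2].
\]
Since $\omega$ is Lipschitz, Lemma~\ref{lem:quartic} gives
$\Omega\lesssim d'+\delta$. The claim follows from~\eqref{eq:delta}. \QEDB

\subsection{Converse Part: Auxiliary Receivers}
Put $\gamma=\theta^{1/4}$. Given $(A,Z)$, and independently of any view, draw
independent signs $S$ and $B^*$ with
\[
\E[S|A,Z]=\theta\tilde g(Y),\qquad
\E[B^*|A,Z]=\gamma\,\frac{g(X)+Z}{1+\theta g(X)Z}.
\]
Let $B$ equal $B^*$ with probability $\gamma$, and a fair coin otherwise. One
checks that $(A,S)-B-Z$ is a Markov chain, with $\E[B|A,S]=\gamma^2g(X)$ and
$\E[Z|B]=\gamma^2B$. Define three receivers:
\[
T_Y=(S,Y),\qquad T_0=(S,B),\qquad T_1=(S,Z,B^*).
\]
Let $T_\kappa$ equal $T_1$ with probability $\kappa$, and $T_0$ otherwise. In all
mixtures of this kind the choice is part of the output. Every $T_\kappa$ makes $A$
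and $Z$ conditionally independent, as in~\cite{Wy}:
\begin{equation}\label{eq:dec}
P(z,\tau|a)=P(\tau|a)P(z|\tau),
\end{equation}
where the kernel $P(z|\tau)$ does not depend on the input law.

\begin{lemma}\label{lem:one}
For every view and $T=T_\kappa$,
\begin{multline*}
(1-\mu)\big[I(V;T|U)-I(V;T|A)-I(V;Y|U)\big]-\mu I(V;Z|A)\\
\le\E L^*-d-\tfrac12(D_Y+\kappa\Sigma)+\Gamma+O(\gamma^2w).
\end{multline*}
\end{lemma}
\noindent{\bf Proof:}
By the chain rule, $I(V;T|U)-I(V;T|A)=I(V;A|U)-I(V;A|T,U)$. By~\eqref{eq:dec},
$\pi^m_{A|T}=P_{A|T}$, so
\[
I(V;A|T,U)=D_{AT}-D_T\ge D_A+\kappa\Sigma-D_{T_1}.
\]
For fixed $z$, the channel from $A$ to $(S,B^*)$ has entries $1/4+O(\gamma)$.
Bounding divergence by $\chi^2$ therefore gives $D_{T_1}\lesssim\gamma^2w$. It
remains to substitute~\eqref{eq:id} and $\E\psi(m)=\E L^*-d$. \QEDB

We can now prove the main inequality.

\begin{lemma}\label{lem:main}
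For $\lambda\in\Lambda$ and $0<\mu\le\theta$, every code satisfies
\begin{equation}\label{eq:main}
\lambda I(M_2;Z^n)+I(X^n;Y^n,J|M_2)-\mu H(J|Y^n,M_2)-2H(J|Z^n,M_2)
\le nF(\lambda,\mu).
\end{equation}
\end{lemma}
\noindent{\bf Proof:}
Apply the auxiliary receivers memorylessly to $(A^n,Z^n)$. Let $Q$ be uniform on
$[1:n]$ and independent of all else, and put
\[
U=(Q,M_2,S^{Q-1}),\qquad(A,Z)=(A_Q,Z_Q).
\]
Then $U-X-(Y,Z)$. By~\eqref{eq:gt}, $(M_2,S^n)$ has the law of $(M_2,Z^n)$, and
$(U,S_Q)$ has the law of $(U,Z)$. Hence $H(Z^n|M_2)=nH(Z|U)$ and
\begin{equation}\label{eq:M2}
I(M_2;Z^n)\le nI(U;Z).
\end{equation}

\noindent\underline{Step 1: A family of views}.
Let $O_{t,\kappa}$ equal $T_\kappa$ with probability $t$, and $T_Y$ otherwise. A
superscript $\setminus Q$ denotes all letters except the $Q$th. Define
\[
V(t,\kappa)=(Q,M_2,J,O_{t,\kappa}^{\setminus Q}),\qquad
\bar V(t,\kappa)=(V(t,\kappa),A^{\setminus Q}).
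\]
These are views, because every receiver contains $S$. They satisfy
\begin{subequations}
\begin{align}
V(t,\kappa)&\preceq\bar V(t',\kappa')
&&\text{if }t\le t',\ \kappa\le\kappa',\label{eq:orda}\\
V(t',\kappa/4)&\preceq V(t,\kappa)
&&\text{if }t\le t'\le\min(2t,1),\ \gamma\le\kappa/4.\label{eq:ordb}
\end{align}
\end{subequations}
The first holds because $T_0$ can be generated from $T_1$, and $T_Y$ from
$(A,S)$. For the second, start from $O_{t,\kappa}$. Turn a probability mass
$t'-t$ of the $T_Y$ outputs into $(S,\text{fair coin})$. Turn a mass
$(t'-t)\gamma/(1-\gamma)\le t\kappa/2$ of the $T_1$ outputs into $(S,B^*)$.
Under a common label, these two together form $T_0$. The remaining mass of $T_1$ is
at least $t\kappa/2\ge t'\kappa/4$, and we degrade the excess to $T_0$.

The set of pairs $(y^n,z^n)$ that produce a transcript $j$ is a rectangle
$\mathcal A_j\times\mathcal B_j$, for any number of rounds~\cite{KN}.
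By~\eqref{eq:dec}, given $M_2$, the probability of
$(j,\tau^{\setminus i},a^n,z_i)$ for the receiver $T_\kappa$ equals
\[
\Big[P(a^n|M_2)1_{\mathcal A_j}(y^n)\prod_{l\ne i}P(\tau_l|a_l)\Big]\,
\frac{1+\theta g(x_i)z_i}{2}\,
\Big[\sum_{z^{\setminus i}}1_{\mathcal B_j}(z^n)\prod_{l\ne i}P(z_l|\tau_l)\Big].
\]
The first bracket does not involve $z_i$, and the second does not involve $a^n$.
Consequently
\begin{equation}\label{eq:end}
V(1,\kappa)\text{ is split},\qquad q(V(1,\kappa))=q(\bar V(1,\kappa)).
\end{equation}

Fix an integer $N$, to be chosen later. The implicit constants will not depend on
it. Let $\kappa_k=4^{-k}/2$ for $0\le k\le N$, and assume $\gamma\le\kappa_N$.
Write $V_k(t)=V(t,\kappa_k)$ and $\bar V_k(t)=\bar V(t,\kappa_k)$, and let
$u_k(t)=u(V_k(t))$, $\Gamma_k(t)=\Gamma(V_k(t))$, and so on. Also put
\[
\xi_k(t)=I(\bar V_k(t);Z|A,V_k(t)),\qquad
\iota_k(t)=I(V_0(t);Z|A,V_k(t)),
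\]
where $V_k(t)\preceq V_0(t)$ by~\eqref{eq:ordb}. Unmarked integrals are over
$t\in[0,1]$.

\noindent\underline{Step 2: One bound for each $k$}.
We use a continuous form of the Csisz\'ar sum identity, familiar from the area
theorem~\cite{MMU}. Let $O_t$ equal a receiver $O_1$ with probability $t$, and a
receiver $O_0$ otherwise. For any function $E$ of $(M_2,A^n,Z^n)$,
\begin{equation}\label{eq:interp}
H(O_1^n|E)-H(O_0^n|E)=\int\sum_i
\big[H(O_{1,i}|E,O_t^{\setminus i})-H(O_{0,i}|E,O_t^{\setminus i})\big].
\end{equation}
Indeed, the entropy of $O_t^n$ given $E$ and the choices is affine in the mixing
probability of each letter, and the integrand is its derivative in $t$.
Subtracting the identities for $E$ and $(E,J)$ gives the same formula for
$I(J;\,\cdot\,|E)$.

In this step all $n$-letter quantities are conditioned on $M_2$, and we write
$\kappa=\kappa_k$, $T=T_\kappa$ and $V=V_k(t)$. By the chain rule,
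\begin{align}
I(X^n;Y^n,J)-\mu H(J|Y^n)&=I(X^n;Y^n)+(1-\mu)I(J;X^n|Y^n)-\mu H(J|A^n),
\label{eq:c1}\\
I(J;X^n|Y^n)&=I(J;T^n)-I(J;Y^n)-I(J;T^n|A^n)+I(J;A^n|T^n).\label{eq:c2}
\end{align}
By~\eqref{eq:dec},
\begin{equation}\label{eq:c3}
I(J;A^n|T^n)\le I(J;A^n|T^n,Z^n)\le H(J|Z^n).
\end{equation}
Since $T$ and $T_Y$ contain $S$, we have $H(T^n)\le nH(T|U)$ and
$I(X^n;Y^n)=I(X^n;T_Y^n)\le nI(X;Y|U)$. Applying~\eqref{eq:interp} with
$E=(M_2,J)$,
\begin{align}
I(X^n;Y^n)+I(J;T^n)-I(J;Y^n)
&=H(T^n)-H(T_Y^n|X^n)+H(T_Y^n|J)-H(T^n|J)\nonumber\\
&\le nI(X;Y|U)+n\int\big[I(V;T|U)-I(V;Y|U)\big].\label{eq:c4}
\end{align}
The mutual information form, with $E=(M_2,A^n)$, gives
\begin{equation}\label{eq:c5}
I(J;T^n|A^n)=n\int I(\bar V_k(t);T|A)\ge n\int\big[I(V;T|A)+\kappa\xi_k\big].
\end{equation}

Next, $H(J|A^n)=I(J;T_1^n|A^n)$. Interpolating from $T_\kappa$ to $T_1$,
\begin{equation}\label{eq:vert}
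H(J|A^n)=I(J;T^n|A^n)+n\int_\kappa^1I(\bar V(1,\kappa');Z|A,B)\,d\kappa' .
\end{equation}
As $B$ is a fair coin with probability $1-\gamma$, any $V'\succeq V$ satisfies
\[
I(V';Z|A,B)-I(V;Z|A,B)=I(V';Z|A,V)-I(V';B|A,V)\ge\tfrac12I(V';Z|A,V).
\]
By~\eqref{eq:orda}, the view $\bar V(1,\kappa')$ dominates $V_k(t)$, and for
$\kappa'\ge1/2$ it dominates $V_0(t)$. So for every $t$ the integral
in~\eqref{eq:vert} is at least $(1-\kappa)I(V;Z|A,B)+\iota_k(t)/4$. Since
$I(V;T|A)+(1-\kappa)I(V;Z|A,B)=I(V;Z|A)$, it follows from~\eqref{eq:c5} that
\begin{equation}\label{eq:c6}
H(J|A^n)\ge n\int\big[I(V;Z|A)+\tfrac14\iota_k\big].
\end{equation}

Finally, interpolate between $T_Y$ and $S$ with $E=(M_2,X^n,Z^n)$. Let $V^\dagger$
consist of $Q,M_2,J,X^{\setminus Q},Z^{\setminus Q}$ and the interpolated outputs
off $Q$, with $S$ chosen with probability $t$. Then $V\preceq V^\dagger$, because
$B^*$ is generated from $(X,Z)$. Also, $S$ can be realized as a fair coin with
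probability $1/2$, and $Y-X-Z$ is a Markov chain. Therefore
\begin{equation}\label{eq:c7}
H(J|Z^n)\ge n\int\big[I(V^\dagger;Y|X,Z)-I(V^\dagger;S|X,Z)\big]
\ge\frac n2\int I(V;Y|X,Z)\ge\frac n2\int e_k .
\end{equation}

Denote the left side of~\eqref{eq:main} by $n\mathcal L$. Of its two copies of
$H(J|Z^n)$, one cancels~\eqref{eq:c3} and the other is bounded by~\eqref{eq:c7}.
Combining~\eqref{eq:M2} and~\eqref{eq:c1}--\eqref{eq:c7} with
Lemma~\ref{lem:one} and~\eqref{eq:dU}, we arrive at
\begin{equation}\label{eq:kbound}
\mathcal L\le F(\lambda,\mu)-\tfrac14\mathcal S_k
+\int\big[\Gamma_k+O(\gamma^2w_k)\big],
\end{equation}
where the slack is
\[
\mathcal S_k=d_U+\int\big[d_k+D_Y(V_k(t))+e_k
+\kappa_k(\Sigma_k+\xi_k)+\mu\iota_k\big].
\]

\noindent\underline{Step 3: Bounding $\Gamma_k$}.
We move from $t$ to the split view at $t=1$ by repeated doubling. For $k<N$ let
$\Delta_k(t)=q_k(t)-q_{k+1}(t)\ge0$.

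Suppose $t<1/2$. Let $V=V_{k+1}(2t)$, and let $V'$ be either $V_k(t)$ or
$V_k(2t)$. By~\eqref{eq:orda} and~\eqref{eq:ordb},
$V\preceq V'\preceq\bar V_k(2t)$. Applying~\eqref{eq:twob} to
$V_k(2t)\preceq\bar V_k(2t)$ gives
$q(V')-q(V)\le\Delta_k(2t)+2\theta^2\xi_k(2t)$. Using~\eqref{eq:twoa} for both
choices of $V'$,
\[
|\Gamma_k(t)-\Gamma_k(2t)|\lesssim\theta\xi_k(2t)+
\sum_{s\in\{t,2t\}}\Big[\sqrt{u_k(s)\Delta_k(2t)}+\theta w_k(s)\Big].
\]

Suppose $t\ge1/2$. Let $V=V_{k+1}(1)\preceq V'=V_k(t)$. By~\eqref{eq:end}
and~\eqref{eq:orda}, $V$ is split and $q(V)\ge q_{k+1}(t)$. Thus
$q(V')-q(V)\le\Delta_k(t)$. By~\eqref{eq:twoa} and Lemma~\ref{lem:split},
\[
|\Gamma_k(t)|\lesssim\sqrt{u_k(t)\Delta_k(t)}
+\theta\big[w_k(t)+d_k(t)+\Delta_k(t)\big].
\]

Integrate the two estimates. The term
$\int_0^{1/2}|\Gamma_k(2t)|\,dt=\frac12\int|\Gamma_k|$ is finite and can be moved
to the left side. By the Cauchy--Schwarz inequality,
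\begin{equation}\label{eq:hardy}
\int|\Gamma_k|\lesssim\Big(\int u_k\int\Delta_k\Big)^{1/2}
+\theta\int[w_k+\xi_k+d_k+\Delta_k],\qquad k<N.
\end{equation}
By~\eqref{eq:twoa} applied to $V_N(t)\preceq V_{N-1}(t)$, the bound for $k=N-1$
also holds for $\int|\Gamma_N|$.

\noindent\underline{Step 4: Averaging over $k$}.
Let $\mathcal S=\sum_{k=0}^N\mathcal S_k$. By Lemma~\ref{lem:u}, by~\eqref{eq:uw}
and since $\kappa_k\ge\gamma$,
\begin{equation}\label{eq:sums}
\sum_k\int u_k\lesssim\mathcal S,\qquad
\sum_k\int[w_k+\Sigma_k+\xi_k+d_k]\lesssim\mathcal S/\gamma .
\end{equation}
Apply~\eqref{eq:twoc} to $V_k(t)\preceq V_0(t)$ and sum over $k$. As
$N\theta/\gamma\le1$,
\begin{equation}\label{eq:weights}
\sum_{k<N}(N-k)\int\Delta_k=\sum_{k=1}^N\int[q_0-q_k]
\lesssim(1+N\theta/\gamma)\,\mathcal S\lesssim\mathcal S .
\end{equation}
The sequence $\int u_k$ is nonincreasing in $k$, and $1/(N-k)$ is increasing.
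Chebyshev's sum inequality gives
\[
\sum_{k<N}\frac{\int u_k}{N-k}\le\frac{1+\log N}{N}\sum_{k<N}\int u_k
\lesssim\frac{1+\log N}{N}\,\mathcal S .
\]
Now sum~\eqref{eq:hardy} over $k$, and apply the Cauchy--Schwarz inequality with
the weights $N-k$. With~\eqref{eq:sums} and~\eqref{eq:weights}, this yields
\[
\sum_{k=0}^N\int\big[|\Gamma_k|+\gamma^2w_k\big]
\lesssim\Big(\sqrt{\tfrac{1+\log N}{N}}+\gamma\Big)\mathcal S .
\]
Choose $N$ large, and then $\theta$ small. The error terms in~\eqref{eq:kbound}
then sum to at most $\mathcal S/4$. Averaging~\eqref{eq:kbound} over $k$ gives
$\mathcal L\le F(\lambda,\mu)$. \QEDB

\subsection{Converse Part: Conclusion}
One more lemma is needed to handle small values of $\lambda$.

\begin{lemma}\label{lem:corner}
For $0<\mu\le\theta$, we have $F(2,\mu)=F(0,\mu)$.
\end{lemma}
\noindent{\bf Proof:}
Let $(U',\hat Z)$ attain $F(2,\mu)$. Take $U$ constant, $\lambda=0$ and
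$V=(U',\hat Z)$. This view is split, with $\rho=P_{A|U'}$, and $e(V)=0$. By the
chain rule,
\begin{multline*}
F(2,\mu)=I(X;Y)+(1-\mu)[I(V;Z)-I(V;Y)]-I(V;Z|A)\\
+(1+\mu)I(U';Z)-\mu I(U';Y).
\end{multline*}
Lemma~\ref{lem:split} gives
$I(U';Z)\lesssim\theta^2\E\|\rho-P_A\|_1^2\lesssim\theta^2w$ and, with $V'=V$,
$|\Gamma|\lesssim\theta(w+d)$. Using $I(V;Z)\le I(V;T_1)$ and
Lemma~\ref{lem:one} with $\kappa=1$,
\[
F(2,\mu)\le F(0,\mu)-d_U-d-\tfrac12(D_Y+\Sigma)+O(\gamma^2)(w+d).
\]
By Lemma~\ref{lem:u} and~\eqref{eq:uw}, $w\lesssim D_Y+\Sigma+d_U$. Hence
$F(2,\mu)\le F(0,\mu)$. The reverse inequality is clear. \QEDB

Let $(R_1,R_2)\in\mathcal C(C_{12},C_{21})$ satisfy~\eqref{eq:thr}, and in Part 2
also $R_1\ge r$. Put $R_2'=R_2-C_{12}\ge0$. Given the output of one user, the
transcript is determined by the messages of the other. With Fano's inequality,
this gives
\begin{align*}
nR_1&\le I(X^n;Y^n,J|M_2)+o(n),\\
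nR_2'&\le I(M_2;Z^n)-H(J|Z^n,M_2)+o(n),\\
nC_{21}&\ge H(J|Y^n,M_2).
\end{align*}
By Lemma~\ref{lem:main}, for $2\le\lambda\in\Lambda$ and $0<\mu\le\theta$,
\begin{equation}\label{eq:support}
R_1+\lambda R_2'-\mu C_{21}\le F(\lambda,\mu).
\end{equation}
We extend this to all $\lambda,\mu>0$.
\begin{itemize}
\item For $\lambda<2$, use $R_2'\ge0$ and Lemma~\ref{lem:corner}.
\item In Part 2, let $\lambda=c\lambda_1$ with $c>1$. Let $(R_1^*,R_2^*,C^*)$ be
the values of $I(X;Y,\hat Z|U)$, $I(U;Z)$ and $I(Z;\hat Z|U,Y)$ for a law that
attains $F(\lambda_1,\mu/c)$ and satisfies~\eqref{eq:small}. Then
$R_1^*\le r\le R_1$, and
\[
R_1+\lambda R_2'-\mu C_{21}\le cF(\lambda_1,\mu/c)-(c-1)R_1^*
=R_1^*+\lambda R_2^*-\mu C^*\le F(\lambda,\mu).
\]
\item At $\mu=\theta$ we have $\psi''\le O(\theta^2)-\theta<0$, so a constant
$\hat Z$ is optimal. Hence $F(\lambda,\mu)=F(\lambda,\theta)$ for $\mu>\theta$,
while the left side of~\eqref{eq:support} is nonincreasing in $\mu$.
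\end{itemize}
The set of real triples $(R_1,R_2',C_{21})$ that satisfy~\eqref{eq:region} for
some law is closed. It is convex, since a time-sharing variable can be included
in $U$. A point outside it violates a supporting inequality with nonnegative
weights on $R_1$, $R_2'$ and $-C_{21}$, and by continuity the weights may be taken
positive. This is excluded by~\eqref{eq:support}. Thus
$(R_1,R_2)\in\mathcal R(C_{12},C_{21})$, and Theorem~\ref{theo:main} is proved.
\QEDB

\appendix[Derivation of Corollary~\ref{cor:relay}]
The stated rate is achievable by C\&F. For the converse, apply Part 2 of
Theorem~\ref{theo:main} with $r=C_1$. The capacity is then at most
$F(0,\mu)+\mu C_{21}$, for every $0<\mu\le\theta$.

By Lemma~\ref{lem:corner}, the maximum in~\eqref{eq:sym} for $\lambda=0$ is
attained at $\bar g=0$; otherwise we would have $F(2,\mu)>F(0,\mu)$. For the
uniform input $\psi$ is even, so $F(0,\mu)=C_1+\max_m\psi(m)$, and $L$ can be taken
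constant. By Lemma~\ref{lem:quartic}, $\psi$ has at most two maximizers. It
therefore has a unique maximizer $m(\mu)$ in $[0,1]$, which is continuous in
$\mu$. We have $m(\theta)=0$ by concavity. Since $G_A-G_Y$ is even and strictly
convex, $m(\mu)\to1$ as $\mu\to0$.

It follows that for each $\alpha\in(0,1/2]$, the uniform input and the test
channel BSC($\alpha$) attain $F(0,\mu)$ for some $\mu$, namely one with
$m(\mu)=1-2\alpha$. At $C_{21}=I(Z;\hat Z|Y)$ the upper bound then equals
$I(X;Y,\hat Z)$. These values of $C_{21}$ cover $[0,H(Z|Y))$. For larger
$C_{21}$, the choice $\alpha=0$ meets the cut-set bound $\max_{P_X}I(X;Y,Z)$,
which is attained by the uniform input. \QEDB

\end{document}
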